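\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{frontmatter}

\title{Neural Network Operators, Rates of Iteration, Limit Semigroups and Mixing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the iterates of the normalized neural network operators \(L_n\) converge. Acu and Ra\c sa found their limit \(P_n\) for compactly supported kernels and a fixed grid. For every even unimodal kernel that forms a partition of unity and connects neighboring nodes, we prove that
\[
(1-3\gamma_n)_+^{\ell}\leq\|L_n^\ell-P_n\|\leq 11e^{-\ell\gamma_n/96},
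\qquad n,\ell\in\mathbb N,
\]
where \(\gamma_n\) is an explicit truncated second moment. No support or moment condition is needed. We also classify all strong limits of \(L_n^{\ell_n}\) as \(n\to\infty\). A nontrivial limit exists for some \((\ell_n)\) if and only if the truncated second moment is regularly varying, and it belongs to the Neumann heat semigroup or to a regional fractional heat semigroup. In this case we find \(\|L_n^\ell-P_n\|\) up to a factor \(1+o(1)\), uniformly in \(\ell\). For kernels with a finite fifth moment, we compute the eigenvalue governing the convergence with an error \(O(n^{-5})\).
\end{abstract}

\end{frontmatter}

\section{Introduction}

Neural network operators are a constructive counterpart of the density theorem of Cybenko \cite{Cy}: their coefficients are samples of the function to be approximated. They originate in the work of Cardaliaguet and Euvrard \cite{CE}. Costarelli and Spigler \cite{CS} developed the theory of the normalized operators generated by sigmoidal functions, and Acu, Costarelli, Ra\c sa and Vinti \cite{ACRV} investigated shape preservation and the behavior at the endpoints.

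For a sequence of positive operators, it is natural to let the number of iterations grow with the index. Kelisky and Rivlin \cite{KR} did this for the Bernstein operators and found three regimes, leading to the identity, to a projection, and to a one-parameter family between them. Karlin and Ziegler \cite{KZ} described this family as a semigroup, in the spirit of Trotter \cite{Tr}. Differential equations arising from compositions of Kantorovich-type neural network operators are considered by He \cite{He}.

The work closest to ours is that of Acu and Ra\c sa \cite{AR}. For a family of compactly supported kernels \(\varphi_k\), and for a fixed \(n\) not smaller than the radius of the support, they proved that the iterates \(L_n^\ell f\) of the normalized operators converge uniformly to an explicit constant \(P_nf\) \cite[Theorem~7.2]{AR}. They also related \(P_n\) to a reversible Markov chain. Their theorem gives no rate and does not address the dependence on \(n\) or on the kernel.

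We show that a single number \(\gamma_n\), defined in \eqref{eq:gamma}, governs the convergence for all even unimodal kernels. Theorem~\ref{thm:rate} bounds \(\|L_n^\ell-P_n\|\) from both sides in terms of \(\gamma_n\), for all \(n\) and \(\ell\), with numerical constants. Thus the number of iterations needed is of order \(n^2\) for the kernels of \cite{AR} and for the logistic function, but only of order \(n\) for the arctangent.

Next, we let \(n\) and \(\ell\) vary together. Theorems~\ref{thm:regimes} and~\ref{thm:semigroup} list all strong limits of \(L_n^{\ell_n}\), with necessary and sufficient conditions for each. Whenever a limit semigroup exists, Theorem~\ref{thm:profile} gives the exact asymptotics of \(\|L_n^\ell-P_n\|\). In particular, for the kernels of \cite{AR}, this theorem and Theorem~\ref{thm:eigenvalue} yield
\[
\|L_n^\ell-P_n\|=(2+o(1))\int_0^1\Bigl|\sum_{j\geq1}\lambda_n^{\ell j^2}\cos(\pi js)\Bigr|\,ds
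\]
as \(n\to\infty\), uniformly in \(\ell\geq1\), where
\[
\lambda_n=\sum_{j\in\mathbb Z}\varphi_k(j)\cos\frac{\pi j}{d_n}+O(n^{-5})
\]
and \(d_n\) is the normalizing constant of the invariant measure found in \cite{AR}.

Several related results are known for Markov chains and Toeplitz matrices. For a fixed kernel of compact support, the order \(n^2\) is accessible through Nash inequalities \cite{DS}, with constants depending on the kernel. Diaconis and Lebeau \cite{DL} analyzed the spectrum of a Metropolis chain with small steps on an interval. Jara \cite{Ja} proved that a symmetric walk in the normal domain of attraction of an \(\alpha\)-stable law, restricted to \(\{-n,\dots,n\}\), has a spectral gap of order \(n^{-\alpha}\). He does not need unimodality, but his constants depend on the walk, and a gap estimate alone loses a factor \(\log n\) in the number of iterations needed in the uniform norm. The extreme eigenvalues of the unnormalized Toeplitz matrices go back to Kac, Murdock and Szeg\H o \cite{KMS}.

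Our main tool is the oscillation estimate of Section~\ref{sec:osc}. Its proof adapts the doubling of variables of Ishii and Lions \cite{IL}, which is the analytic form of a coupling argument; compare \cite{LW,MS}. The passage from hitting times to mixing by means of Starr's maximal inequality is due to Basu, Hermon and Peres \cite{BHP}. We identify the limit semigroups by Mosco convergence \cite{Mo}, which was applied to discrete approximations of jump processes in \cite{CKK}.

\section{A class of kernels}\label{sec:kernels}

We call \(\varphi\in C(\mathbb R)\) \emph{admissible} if it is even, nonnegative and nonincreasing on \([0,\infty)\), if \(\varphi(1)>0\), and if
\[
\sum_{j\in\mathbb Z}\varphi(x-j)=1,\qquad x\in\mathbb R.
\]
Throughout the paper, \(\varphi\) is admissible. For \(n\in\mathbb N\), put \(I_n=\{-n,\dots,n\}\) and \(N=2n+1\), and define
\[
(L_nf)(x):=\sum_{j\in I_n}\Phi_{n,j}(x)f\!\left(\frac jn\right),
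\qquad
\Phi_{n,j}(x):=\frac{\varphi(nx-j)}{\sum_{i\in I_n}\varphi(nx-i)},
\]
for \(f\in C[-1,1]\). If \(\varphi(1)\) were zero, we would have \(L_n^2=L_n\), so the condition \(\varphi(1)>0\) excludes only a trivial case.

As in \cite{AR}, set
\[
d_{n,i}:=\sum_{j\in I_n}\varphi(i-j),\qquad
d_n:=\sum_{i\in I_n}d_{n,i},\qquad
\pi_{n,i}:=\frac{d_{n,i}}{d_n}.
\]
The stochastic matrix \(M_n:=(\varphi(i-j)/d_{n,i})_{i,j\in I_n}\) is irreducible. It is self-adjoint for the inner product \(\langle u,v\rangle_\pi=\sum_i\pi_{n,i}u_iv_i\), whose norm we denote by \(\|\cdot\|_\pi\). Let \(B_n\) be the matrix all of whose rows equal \(\pi_n\), and let \(P_nf\) be the constant function \(\sum_i\pi_{n,i}f(i/n)\).

With \(F_nf=(f(j/n))_{j\in I_n}\) and \(\boldsymbol\Phi_n=(\Phi_{n,j})_{j\in I_n}\), we have
\[
L_n^\ell f=\boldsymbol\Phi_nM_n^{\ell-1}F_nf,
\qquad
F_nL_n^\ell f=M_n^\ell F_nf.
\]
Operator norms without a subscript refer to the supremum norm. The preceding identities give
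\begin{equation}\label{eq:sandwich}
\|M_n^\ell-B_n\|\leq\|L_n^\ell-P_n\|\leq\|M_n^{\ell-1}-B_n\|,\qquad\ell\in\mathbb N.
\end{equation}

Finally, define
\begin{equation}\label{eq:gamma}
S_n:=\sum_{|j|\leq2n}\varphi(j),\qquad
V(R):=\sum_{|j|\leq R}j^2\varphi(j),\qquad
\gamma_n:=\frac{V(2n)}{n^2S_n}.
\end{equation}
Then \(0<\gamma_n\leq4\). For a fixed kernel, \(\gamma_n\to0\) by dominated convergence.

\begin{lemma}\label{lem:basic}
The following properties hold:
\begin{enumerate}[(i)]
\item \(S_n/2\leq d_{n,i}\leq S_n\) for \(i\in I_n\);
\item \(\sum_{i\in I_n}(1-d_{n,i}/S_n)\leq n\sqrt{\gamma_n}\);
\item for each \(\delta>0\), \(\sum_{|j/n-x|>\delta}\Phi_{n,j}(x)\to0\) uniformly on \([-1,1]\).
\end{enumerate}
\end{lemma}

\begin{proof}
By monotonicity,
\[
S_n\geq d_{n,i}=\varphi(0)+\sum_{r=1}^{n+i}\varphi(r)+\sum_{r=1}^{n-i}\varphi(r)
\geq\sum_{r=0}^{2n}\varphi(r)\geq\frac{S_n}2.
\]
For \(|r|\leq2n\), exactly \(|r|\) indices \(i\in I_n\) satisfy \(i+r\notin I_n\). Hence
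\[
\sum_{i\in I_n}(S_n-d_{n,i})=\sum_{|r|\leq2n}|r|\varphi(r)\leq\sqrt{S_nV(2n)},
\]
which is (ii). The sum in (iii) is at most \(2\varphi(1)^{-1}\sum_{r\geq\lfloor n\delta\rfloor}\varphi(r)\).
\end{proof}

\begin{exam}
The kernels \(\varphi_k\), \(k\geq1\), of \cite{AR} are admissible. They are supported on \([-b_k,b_k]\), and for \(2n\geq b_k\) we have \(\gamma_n=Q_k/n^2\), where \(Q_k=\sum_jj^2\varphi_k(j)\).
\end{exam}

\begin{exam}\label{ex:sigmoid}
Let \(\sigma\) be a continuous nondecreasing function with limits \(0\) and \(1\). Suppose that \(\sigma-\frac12\) is odd, that \(\sigma\) is concave on \([0,\infty)\), and that \(\sigma(\frac12)<1\). Then \(\varphi(x)=\sigma(x+\frac12)-\sigma(x-\frac12)\) is admissible, and so is the kernel \(\frac12[\sigma(x+1)-\sigma(x-1)]\) of \cite{CS}. For the logistic function, all moments of \(\varphi\) are finite. For \(\sigma(x)=\frac12+\frac1\pi\arctan x\), we have \(V(R)\sim2R/\pi\) and \(\gamma_n\sim4/(\pi n)\).
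\end{exam}

\section{An oscillation estimate}\label{sec:osc}

Fix \(n\in\mathbb N\). For \(u\in\mathbb R^{I_n}\), write \(\osc u=\max u-\min u\) and
\[
(G_nu)_i:=\sum_{j\in I_n}\varphi(i-j)(u_i-u_j)=d_{n,i}\bigl((I-M_n)u\bigr)_i.
\]
We decompose the kernel into boxes. Put \(w_r=\varphi(r)-\varphi(r+1)\) for \(0\leq r<2n\), and \(w_{2n}=\varphi(2n)\). Then \(w_r\geq0\) and \(\varphi(j)=\sum_{r=|j|}^{2n}w_r\) for \(|j|\leq2n\). Consequently,
\[
G_n=\sum_{r=0}^{2n}w_rG^{(r)},\qquad
(G^{(r)}u)_i:=\sum_{j\in W_r(i)}(u_i-u_j),
\]
where \(W_r(i)=\{j\in I_n:|j-i|\leq r\}\). For \(0<\eta\leq2\), set
\[
\gamma_n(\eta):=\frac1{S_n}\sum_{|j|\leq2n}\varphi(j)\min\left\{1,\frac{j^2}{\eta^2n^2}\right\}.
\]
In particular, \(\gamma_n(2)=\gamma_n/4\).

\begin{prop}\label{prop:osc}
For \(u\in\mathbb R^{I_n}\), \(i,j\in I_n\) and \(0<\eta\leq2\),
\begin{equation}\label{eq:modulus}
|u_i-u_j|\leq\frac{6}{\gamma_n(\eta)}\|(I-M_n)u\|_\infty+\frac{|i-j|}{\eta n}\osc u.
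\end{equation}
Moreover,
\begin{equation}\label{eq:osc}
\osc u\leq\frac{24}{\gamma_n}\|(I-M_n)u\|_\infty.
\end{equation}
\end{prop}

\begin{proof}
Put \(t=\eta n\) and fix \(a>2\|(I-M_n)u\|_\infty/\gamma_n(\eta)\). Let \(b=t^{-1}\osc u\) if \(\eta<2\), and \(b=0\) if \(\eta=2\). Define
\[
\omega(0)=0,\qquad
\omega(s)=a\left[3-\left(1-\frac st\right)_+^2\right]+bs,\quad s>0.
\]
This function is concave and nondecreasing on \([0,\infty)\), and \(\omega(s)\leq3a+bs\). It suffices to prove that \(u_y-u_x\leq\omega(y-x)\) whenever \(x\leq y\). Indeed, both assertions then follow by applying this to \(\pm u\) and letting \(a\) decrease to its lower bound.

Suppose that the maximum of \(u_y-u_x-\omega(y-x)\) over \(x\leq y\) is positive, and fix a pair at which it is attained. By the choice of \(b\), the number \(h=y-x\) satisfies \(0<h\leq t\). Set
\[
p=\omega'(h)\geq0,\qquad v_z=u_z-pz,\qquad R(s)=\omega(h)+p(s-h)-\omega(s).
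\]
Then \(R\geq0\) on \([0,\infty)\), and
\[
R(0)\geq2a,\qquad R(s)\geq\frac{a(h-s)^2}{t^2}\quad\text{for }0\leq s\leq h.
\]
Comparing the pair \((x,y)\) with \((x,z)\) and with \((z,y)\), we obtain
\begin{equation}\label{eq:compare}
v_y-v_z\geq R(z-x)\quad(z\geq x),\qquad
v_z-v_x\geq R(y-z)\quad(z\leq y).
\end{equation}
For \(0\leq r\leq2n\), consider
\[
D_r:=(G^{(r)}v)_y-(G^{(r)}v)_x
=\sum_{z\in W_r(y)}(v_y-v_z)+\sum_{z\in W_r(x)}(v_z-v_x).
\]

If \(r\leq h\), then \eqref{eq:compare} applies to every term. Keeping only \(z=y-j\) in the first sum and \(z=x+j\) in the second, for \(1\leq j\leq r\), we get
\[
D_r\geq2\sum_{j=1}^rR(h-j)\geq a\sum_{|j|\leq r}\frac{j^2}{t^2}.
\]

If \(r>h\), the points of \(W_r(y)\setminus W_r(x)\) lie to the right of \(y\), and those of \(W_r(x)\setminus W_r(y)\) lie to the left of \(x\). Their contributions are nonnegative by \eqref{eq:compare}. Each point of \(W_r(x)\cap W_r(y)\) contributes \(v_y-v_x\geq R(0)\geq2a\). Some block of \(r+1\) consecutive elements of \(I_n\) contains both \(x\) and \(y\), and this block lies in the intersection. Hence \(D_r\geq2a(r+1)\).

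In both cases,
\[
D_r\geq a\sum_{|j|\leq r}\min\{1,j^2/t^2\}.
\]
For the vector \(\iota=(i)_{i\in I_n}\), the expression
\[
(G^{(r)}\iota)_i=\sum_{j=1}^{\min\{r,n+i\}}j-\sum_{j=1}^{\min\{r,n-i\}}j
\]
is nondecreasing in \(i\). Since \(u=v+p\iota\) with \(p\geq0\), it follows that
\[
(G_nu)_y-(G_nu)_x\geq\sum_{r=0}^{2n}w_rD_r\geq aS_n\gamma_n(\eta)
>2S_n\|(I-M_n)u\|_\infty\geq2\|G_nu\|_\infty,
\]
a contradiction.
\end{proof}

\begin{cor}\label{cor:monotone}
For \(s>0\), the matrix \((I+sG_n)^{-1}\) maps nondecreasing vectors to nondecreasing vectors.
\end{cor}

\begin{proof}
Changing signs, let \(f=u+sG_nu\) be nonincreasing. Suppose that \(u_y-u_x\) has a positive maximum over \(x\leq y\). At a maximizing pair, the preceding computation with \(\omega=0\) gives \((G_nu)_y\geq(G_nu)_x\). Hence \(f_y>f_x\), which is impossible.
\end{proof}

Denote the eigenvalues of \(M_n\) by \(1=\lambda_{n,0}>\lambda_{n,1}\geq\dots\geq\lambda_{n,2n}\), and write \(\lambda_n:=\lambda_{n,1}\).

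\begin{prop}\label{prop:gap}
We have
\[
\frac{\gamma_n}{24}\leq1-\lambda_n\leq3\gamma_n,\qquad\lambda_{n,2n}\geq-\frac34.
\]
Consequently, \(\|M_n^ku\|_\pi\leq e^{-k\gamma_n/24}\|u\|_\pi\) whenever \(\pi_nu=0\).
\end{prop}

\begin{proof}
An eigenvector \(u\) for \(\lambda_n\) has \(\pi_nu=0\), so \(\|u\|_\infty\leq\osc u\). Thus \eqref{eq:osc} gives the first inequality. Since \(\pi_n\iota=0\), the Rayleigh principle and Lemma~\ref{lem:basic} give
\[
1-\lambda_n\leq\frac{\frac12\sum_{i,j\in I_n}\varphi(i-j)(i-j)^2}{\sum_{i\in I_n}d_{n,i}i^2}
\leq\frac{NV(2n)/2}{S_nNn^2/6}=3\gamma_n.
\]

For \(0\leq r\leq2n\), divide \(I_n\) into blocks \(A\) of consecutive indices with \((r+1)/2\leq|A|\leq r+1\). On each block, \(\frac12\sum_{i,j\in A}(u_i+u_j)^2\geq|A|\sum_{i\in A}u_i^2\). Therefore
\[
\frac12\sum_{|i-j|\leq r}(u_i+u_j)^2\geq\frac{2r+1}4\sum_iu_i^2.
\]
Multiplying by \(w_r\) and summing over \(r\), we obtain
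\[
\sum_id_{n,i}u_i\bigl((I+M_n)u\bigr)_i\geq\frac{S_n}4\sum_iu_i^2\geq\frac14\sum_id_{n,i}u_i^2.
\]
Hence \(\lambda_{n,2n}\geq-\frac34\). The last assertion follows because \(\frac34\leq1-\gamma_n/24\).
\end{proof}

\section{The rate of convergence of the iterates}\label{sec:rate}

We use Starr's maximal inequality \cite{St}; see also \cite[Theorem~2.3]{BHP}. It states that a finite irreducible stochastic matrix \(M\), reversible with respect to \(\pi\), satisfies
\[
\Bigl\|\sup_{k\geq0}|M^{2k}u|\Bigr\|_\pi\leq2\|u\|_\pi.
\]
Applied to \(u\) and \(M_nu\), it shows that \(u^*:=\sup_{k\geq0}|M_n^ku|\) satisfies \(\|u^*\|_\pi^2\leq8\|u\|_\pi^2\).

Let \((X_k)_{k\geq0}\) be the Markov chain on \(I_n\) with transition matrix \(M_n\). For \(A\subsetneq I_n\), let \(\tau_A=\min\{k\geq0:X_k\notin A\}\), and let \(z_A\) be the solution of
\[
(I-M_n)z_A=\mathbf 1_A-\pi_n(A),\qquad\pi_nz_A=0.
\]
The first two assertions of the next lemma follow the argument of \cite{BHP}.

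\begin{lemma}\label{lem:exit}
Let \(u\in\mathbb R^{I_n}\), \(s>\sqrt8\,\|u\|_\pi\) and \(A=\{i:u^*_i>s\}\). Then \(\pi_n(A)\leq8\|u\|_\pi^2/s^2\), and
\begin{equation}\label{eq:good}
\|M_n^ku\|_\infty\leq s+\|u\|_\infty\max_i\mathbb P_i(\tau_A>k),\qquad k\geq0.
\end{equation}
Moreover,
\begin{equation}\label{eq:exit}
(1-\pi_n(A))\,\mathbb E_i\tau_A\leq\osc z_A,\qquad i\in I_n.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion is Chebyshev's inequality. On the event \(\{\tau_A\leq k\}\), the conditional expectation of \(u(X_k)\) given the past at time \(\tau_A\) is \((M_n^{k-\tau_A}u)(X_{\tau_A})\). Its modulus is at most \(s\), and \eqref{eq:good} follows. Finally,
\[
z_A(X_k)+\sum_{r<k}\bigl(\mathbf 1_A(X_r)-\pi_n(A)\bigr)
\]
is a martingale. Stopping it at \(\min\{\tau_A,k\}\) and letting \(k\to\infty\) gives \eqref{eq:exit}.
\end{proof}

\begin{theorem}\label{thm:rate}
For every admissible kernel and all \(n,\ell\in\mathbb N\),
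\[
(1-3\gamma_n)_+^\ell\leq\|M_n^\ell-B_n\|\leq\|L_n^\ell-P_n\|\leq11\exp\left(-\frac{\ell\gamma_n}{96}\right).
\]
\end{theorem}

\begin{proof}
If \(3\gamma_n<1\), then \(M_n^\ell-B_n\) has the eigenvalue \(\lambda_n^\ell\geq(1-3\gamma_n)^\ell\). Together with \eqref{eq:sandwich}, this proves the first two inequalities.

Now let \(\ell\geq0\), and let \(f\in\mathbb R^{I_n}\) with \(\|f\|_\infty\leq1\). Put \(m=\lfloor\ell/4\rfloor\) and \(u=M_n^m(f-B_nf)\). Then \(\|u\|_\infty\leq2\), and \(\|u\|_\pi\leq e^{-m\gamma_n/24}\) by Proposition~\ref{prop:gap}. Apply Lemma~\ref{lem:exit} with \(s=4e^{-m\gamma_n/24}\). We have \(\pi_n(A)\leq\frac12\), so \(\|(I-M_n)z_A\|_\infty\leq1-\pi_n(A)\). By \eqref{eq:osc} and \eqref{eq:exit},
\[
\mathbb E_i\tau_A\leq\frac{24}{\gamma_n},\qquad i\in I_n.
\]
For \(q=\lfloor72/\gamma_n\rfloor\), Markov's inequality gives \(\mathbb P_i(\tau_A>q)\leq\frac13<e^{-1}\). Hence, by the Markov property,
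\[
\mathbb P_i(\tau_A>k)\leq e^{-\lfloor k/q\rfloor}\leq e^{1-k\gamma_n/72}.
\]
Take \(k=\ell-m\geq3\ell/4\) in \eqref{eq:good}. Since \(m\geq\ell/4-1\) and \(\gamma_n\leq4\), we obtain
\[
\|M_n^\ell-B_n\|\leq\bigl(4e^{1/6}+2e\bigr)e^{-\ell\gamma_n/96}.
\]
It remains to replace \(\ell\) by \(\ell-1\), use \eqref{eq:sandwich}, and note that \((4e^{1/6}+2e)e^{1/24}<11\).
\end{proof}

\begin{remark}
Since the constants are numerical, the kernel may depend on \(n\). For the kernels of \cite{AR}, the upper bound is \(11\exp(-\ell Q_k/(96n^2))\), for every initial kernel \(\varphi_0\), every \(k\geq1\) and every \(n\geq b_k/2\).
\end{remark}

\section{Joint limits of the iterates}\label{sec:limits}

In Sections~\ref{sec:limits}--\ref{sec:eigenvalue}, the kernel is fixed and \(n\to\infty\). The convergence arguments apply equally along subsequences.

Let \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|_p\) refer to the measure \(dx/2\) on \([-1,1]\), and let \(Pf\) be the constant function \(\langle f,1\rangle\). We identify \(u\in\mathbb R^{I_n}\) with the step function equal to \(u_i\) between \((2i-1)/N\) and \((2i+1)/N\). By Lemma~\ref{lem:basic}, the step function \(\rho_n=(d_{n,i}/S_n)_{i\in I_n}\) satisfies
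\[
\tfrac12\leq\rho_n\leq1,\qquad\|\rho_n-1\|_1\to0.
\]
Thus \(\|\cdot\|_\pi\) and \(\|\cdot\|_2\) are equivalent uniformly in \(n\), and \(P_nf\to Pf\) for \(f\in C[-1,1]\). By Lemma~\ref{lem:basic}(iii), if step functions \(u_n\) converge uniformly to a continuous function, then \(\boldsymbol\Phi_nu_n\) converges uniformly to the same function.

Define
\[
H_n:=\frac{I-M_n}{\gamma_n},\qquad
m_n:=\frac1{V(2n)}\sum_{|r|\leq2n}r^2\varphi(r)\,\delta_{2|r|/N}.
\]
Then \(m_n\) is a probability measure on \([0,2]\). For \(u\in L^2\) and \(0<h\leq2\), put
\[
J(u,h):=\frac1{2h^2}\int_{-1}^{1-h}\bigl(u(x+h)-u(x)\bigr)^2dx,
\qquad J(u,0):=\|u'\|_2^2,
\]
where \(J(u,0)=\infty\) if \(u\notin W^{1,2}(-1,1)\). For a finite measure \(m\) on \([0,2]\), set
\[
\mathcal E_m(u):=\frac12\int_{[0,2]}J(u,h)\,m(dh).
\]
For a step function, \(J(u,2r/N)=\frac N{4r^2}\sum_i(u_{i+r}-u_i)^2\). Hence
\begin{equation}\label{eq:form}
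\langle\rho_nH_nu,u\rangle=\left(\frac{2n}N\right)^2\mathcal E_{m_n}(u),\qquad u\in\mathbb R^{I_n}.
\end{equation}

\begin{prop}\label{prop:mosco}
Suppose that \(m_n\to m\) weakly along a subsequence. Along this subsequence, the following properties hold.
\begin{enumerate}[(i)]
\item We have \(m=a\delta_0+h^2\nu(h)\,dh\), where \(a\geq0\) and \(\nu\) is nonincreasing on \((0,2)\). The form \(\mathcal E_m\) is closed and densely defined. We denote its nonnegative self-adjoint operator by \(H\).
\item If \(f_n\in\mathbb R^{I_n}\) and \(f_n\to f\) in \(L^2\), then \(g(H_n)f_n\to g(H)f\) in \(L^2\) for every continuous \(g\) on \([0,\infty)\) vanishing at infinity. If \(\ell_n\gamma_n\to t\in(0,\infty)\), then \(M_n^{\ell_n}f_n\to e^{-tH}f\) in \(L^2\).
\item The operator \((I+H)^{-1}\) maps nondecreasing functions to nondecreasing functions.
\end{enumerate}
\end{prop}

\begin{proof}
For \(1\leq r\leq2n\), put \(h_r=2r/N\), and let \(\nu_n=N^3\varphi(r)/(4V(2n))\) on \((h_r-2/N,h_r]\). Then \(\nu_n\) is nonincreasing and \(m_n(\{h_r\})=\frac2Nh_r^2\nu_n(h_r)\). Since \(V(2n)\geq\frac23r^3\varphi(r)\), we have \(\nu_n(h)\leq3h^{-3}\). Helly's selection theorem gives the stated form of \(m\). Therefore
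\begin{equation}\label{eq:limitform}
\mathcal E_m(u)=\frac a2\|u'\|_2^2+\frac18\int_{-1}^1\!\int_{-1}^1\bigl(u(x)-u(y)\bigr)^2\nu(|x-y|)\,dx\,dy,
\end{equation}
where the first term is omitted if \(a=0\).

If \(u_n\to u\) weakly in \(L^2\) and \(s_n\to h\) in \([0,2]\), then \(J(u,h)\leq\liminf J(u_n,s_n)\), because the difference quotients converge as distributions. Skorokhod's representation theorem and Fatou's lemma give
\begin{equation}\label{eq:liminf}
\mathcal E_m(u)\leq\liminf\mathcal E_{m_n}(u_n).
\end{equation}
For the same reason, \(\mathcal E_m\) is lower semicontinuous and hence closed. It is finite on \(C^1[-1,1]\). This proves (i).

For \(v\in C^1[-1,1]\), the function \(J(v,\cdot)\) is continuous. By the uniform continuity of \(v'\), we also have \(J(F_nv,h_r)-J(v,h_r)\to0\) uniformly in \(r\). Thus
\begin{equation}\label{eq:limsup}
\mathcal E_{m_n}(F_nv)\to\mathcal E_m(v).
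\end{equation}

Next, every \(u\) with \(\mathcal E_m(u)<\infty\) is an \(L^2\)-limit of functions \(v_k\in C^1[-1,1]\) with \(\limsup\mathcal E_m(v_k)\leq\mathcal E_m(u)\). If \(a>0\), this follows from density in \(W^{1,2}\), since \(J(\cdot,h)\leq J(\cdot,0)\). If \(a=0\), extend \(\nu\) by zero and consider \(u(x/s)\) on \((-s,s)\), where \(s>1\). As \(\nu\) is nonincreasing, its energy \eqref{eq:limitform}, computed on \((-s,s)\), is at most \(s^2\mathcal E_m(u)\). Convolve it with a mollifier of radius less than \(s-1\). By Jensen's inequality, the result has energy at most \(s^2\mathcal E_m(u)\) on \((-1,1)\). Now let \(s\to1\).

By \eqref{eq:form}, the vector \(u_n=(I+H_n)^{-1}f_n\) minimizes
\begin{equation}\label{eq:functional}
(2n/N)^2\mathcal E_{m_n}(u)+\|\rho_n^{1/2}(u-f_n)\|_2^2
\end{equation}
over \(\mathbb R^{I_n}\), and \((u_n)\) is bounded in \(L^2\). By \eqref{eq:limsup} and the preceding paragraph, the upper limit of these minima is at most the minimum of \(\mathcal E_m(u)+\|u-f\|_2^2\). By \eqref{eq:liminf}, every weak limit point of \((u_n)\) is the minimizer of the latter functional, namely \((I+H)^{-1}f\). Both terms of \eqref{eq:functional} satisfy the lower limit inequality and their sum converges, so each of them converges. Convergence of the second term shows that \(u_n\to(I+H)^{-1}f\) strongly.

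The first part of (ii) therefore holds for \(g(z)=(1+z)^{-k}\), \(k\in\mathbb N\). It extends to all \(g\) by the Stone--Weierstrass theorem, since the \(L^2\) operator norm of \(g(H_n)\) is at most \(\sqrt2\sup|g|\). The second part follows because \((1-\gamma_nz)^{\ell_n}-e^{-tz}\to0\) uniformly on \([0,7/(4\gamma_n)]\), which contains the spectrum of \(H_n\).

If \(\rho_n\) is replaced by \(1\) in \eqref{eq:functional}, the same argument shows that
\[
\bigl(I+(S_n\gamma_n)^{-1}G_n\bigr)^{-1}f_n\to(I+H)^{-1}f.
\]
Taking for \(f_n\) the cell averages of \(f\), we obtain (iii) from Corollary~\ref{cor:monotone}.
\end{proof}

We shall need the condition of regular variation
\begin{equation}\label{eq:RV}
\lim_{R\to\infty}\frac{V(xR)}{V(R)}=x^{2-\alpha},\qquad x>0.
\end{equation}
Every kernel with a finite second moment satisfies it with \(\alpha=2\).

\begin{theorem}\label{thm:regimes}
Let \((\ell_n)\) be a sequence of positive integers. The following statements hold for strong convergence on \(C[-1,1]\):
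\begin{enumerate}[(i)]
\item \(L_n^{\ell_n}\to I\) if and only if \(\ell_n\gamma_n\to0\);
\item \(L_n^{\ell_n}\to P\) if and only if \(\ell_n\gamma_n\to\infty\);
\item if the whole sequence \(L_n^{\ell_n}\) converges to an operator \(T\notin\{I,P\}\), then \(\ell_n\gamma_n\) has a limit in \((0,\infty)\), and \eqref{eq:RV} holds for some \(\alpha\in[0,2]\).
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in (ii) follows from Theorem~\ref{thm:rate}. For (i), let \(f\in C^2[-1,1]\) with \(f'(\pm1)=0\). Let \(i\in I_n\) and \(D=n-|i|\). Then \(|f'(i/n)|\leq\|f''\|_\infty D/n\). By Taylor's formula and the evenness of \(\varphi\),
\[
|(G_nF_nf)_i|\leq\frac{\|f''\|_\infty}{n^2}\Bigl(D\sum_{D<r\leq2n}r\varphi(r)+\frac{V(2n)}2\Bigr)
\leq S_n\gamma_n\|f''\|_\infty.
\]
Consequently,
\begin{equation}\label{eq:smalltime}
\|M_n^\ell F_nf-F_nf\|_\infty\leq2\ell\gamma_n\|f''\|_\infty,\qquad\ell\geq0.
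\end{equation}
Such functions are dense in \(C[-1,1]\), so sufficiency in (i) follows.

Suppose that \(\ell_n\gamma_n\to t\in(0,\infty)\) along a subsequence. Along a further subsequence, \(m_n\to m\), and then \(F_nL_n^{\ell_n}f\to e^{-tH}f\) in \(L^2\). The operator \(e^{-tH}\) differs from \(P\) because it is injective, and from \(I\) because \(\mathcal E_m\neq0\). This proves necessity in (i) and (ii).

Under the assumption of (iii), no subsequence of \(\ell_n\gamma_n\) tends to \(0\) or \(\infty\). For every limit point \((t,m)\) of \((\ell_n\gamma_n,m_n)\), we have \(T=e^{-tH}\) on \(C[-1,1]\). Thus \(T\) determines \(t\mathcal E_m\). By \eqref{eq:limitform}, smooth functions \(u,v\) with disjoint supports satisfy
\[
t\mathcal E_m(u,v)=-\frac t4\iint u(x)v(y)\nu(|x-y|)\,dx\,dy.
\]
Hence \(T\) determines \(t\nu\), then \(ta\), and so the measure \(tm\), whose total mass is \(t\). The limit point is therefore unique, and the whole sequence converges to it.

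The function \(\chi(x)=m([0,x])\) is continuous and positive on \((0,2)\), by Proposition~\ref{prop:mosco}(i). On this interval, \(V(Nx/2)/V(2n)\to\chi(x)\). Taking \(n=\lfloor R\rfloor\) and using the monotonicity of \(V\), we get
\[
\lim_{R\to\infty}\frac{V(xR)}{V(R)}=\frac{\chi(x)}{\chi(1)},\qquad0<x\leq1.
\]
This limit is positive, nondecreasing and multiplicative, so it equals \(x^p\) for some \(p\geq0\). Taking reciprocals extends the relation to \(x>1\). Finally, \(V(R)\leq R^2\) forces \(p\leq2\).
\end{proof}

\section{Limit semigroups and exact asymptotics}\label{sec:asymptotics}

In this section, we assume \eqref{eq:RV} with \(0\leq\alpha\leq2\). Then \(m_n\to m\), where \(m([0,x])=(x/2)^{2-\alpha}\) for \(0<x\leq2\). If \(\alpha=2\), then \(m=\delta_0\) and \(Hu=-\frac12u''\), with Neumann boundary conditions. If \(\alpha<2\), then \(\nu(h)=(2-\alpha)2^{\alpha-2}h^{-1-\alpha}\) and \(a=0\). Thus \(H\) is the regional fractional Laplacian
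\[
(Hu)(x)=c_\alpha\,\mathrm{p.v.}\!\int_{-1}^1\frac{u(x)-u(y)}{|x-y|^{1+\alpha}}\,dy,
\qquad c_\alpha=(2-\alpha)2^{\alpha-3},
\]
defined by the form \eqref{eq:limitform} on its maximal domain. For \(0<\alpha<2\), it corresponds to the reflected stable process of \cite{BBC}. We write \(T_t=e^{-tH}\) and \(T_\infty=P\).

In all these cases,
\begin{equation}\label{eq:activity}
\lim_{n\to\infty}\frac{\gamma_n(\eta)}{\gamma_n}=\int_{[0,2]}\min\{h^{-2},\eta^{-2}\}\,m(dh),
\end{equation}
and the right-hand side tends to infinity as \(\eta\to0\).

We call a sequence \(u_n\in\mathbb R^{I_n}\) \emph{equicontinuous} if it is uniformly bounded and
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\max_{|i-j|\leq\delta n}|u_{n,i}-u_{n,j}|=0.
\]
By the Arzel\`a--Ascoli theorem, every subsequence then has a further subsequence converging uniformly to a continuous function. In particular, for such a sequence, weak convergence in \(L^2\) implies uniform convergence.

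\begin{lemma}\label{lem:smoothing}
The following properties hold.
\begin{enumerate}[(i)]
\item If \(u_n\) and \(H_nu_n\) are uniformly bounded, then \((u_n)\) is equicontinuous.
\item For all \(\varepsilon,t_0>0\), there is a constant \(C\) such that
\[
\|M_n^ku\|_\infty\leq\varepsilon\|u\|_\infty+C\|u\|_\pi
\]
for all \(n\), all \(u\in\mathbb R^{I_n}\) and all \(k\geq t_0/\gamma_n\).
\item If \(\|u_n\|_\infty\leq1\) and \(\liminf\ell_n\gamma_n>0\), then \((M_n^{\ell_n}u_n)\) is equicontinuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) follows from \eqref{eq:modulus} and \eqref{eq:activity}.

If (ii) fails, there are vectors of supremum norm one and arbitrarily small \(\pi\)-norm for which the left-hand side exceeds \(\varepsilon\). The corresponding indices \(n\) must tend to infinity. Thus, along a subsequence,
\[
\|u_n\|_\infty=1,\qquad\|u_n\|_\pi\to0,\qquad k_n\gamma_n\geq t_0,\qquad\|M_n^{k_n}u_n\|_\infty>\varepsilon.
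\]
Apply Lemma~\ref{lem:exit} with \(s=\|u_n\|_\pi^{1/2}\). The resulting sets \(A_n\) satisfy \(\pi_n(A_n)\to0\). For \(y_n=\gamma_nz_{A_n}\), inequality \eqref{eq:osc} and Proposition~\ref{prop:gap} give
\[
\|H_ny_n\|_\infty\leq1,\qquad\|y_n\|_\infty\leq24,\qquad\|y_n\|_\pi\leq24\,\pi_n(A_n)^{1/2}.
\]
By (i), \(y_n\to0\) uniformly. Hence, by \eqref{eq:exit},
\[
\max_i\mathbb P_i(\tau_{A_n}>k_n)\leq\frac{\osc y_n}{(1-\pi_n(A_n))t_0}\to0.
\]
Now \eqref{eq:good} gives \(\|M_n^{k_n}u_n\|_\infty\to0\), a contradiction.

To prove (iii), let \(\delta>0\). The matrix \(R_n=(I+\delta H_n)^{-1}\) is stochastic, being an average of powers of \(M_n\). Since \(H_nR_n=(I-R_n)/\delta\), the sequence \((R_nM_n^{\ell_n}u_n)\) is equicontinuous by (i). For \(k=\lfloor\ell_n/2\rfloor\) and large \(n\), the spectral theorem gives
\[
\|M_n^k(I-R_n)u_n\|_\pi\leq\frac\delta{\gamma_n}\max_{-3/4\leq\lambda\leq1}(1-\lambda)|\lambda|^k\leq C'\delta,
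\]
with \(C'\) independent of \(n\) and \(\delta\). Applying (ii) to the remaining power \(M_n^{\ell_n-k}\), we obtain
\[
\|M_n^{\ell_n}u_n-R_nM_n^{\ell_n}u_n\|_\infty\leq2\varepsilon+CC'\delta.
\]
This is arbitrarily small if we choose first \(\varepsilon\) and then \(\delta\).
\end{proof}

The next theorem contains the converse of Theorem~\ref{thm:regimes}(iii) and completes the classification of the limits.

\begin{theorem}\label{thm:semigroup}
Assume \eqref{eq:RV}. Then \((T_t)_{t\geq0}\) is a strongly continuous semigroup on \(C[-1,1]\), and \(L_n^{\ell_n}\to T_t\) strongly whenever \(\ell_n\gamma_n\to t\in[0,\infty]\). Moreover,
\[
\lim_{n\to\infty}\sup_{\ell\geq1}\|L_n^\ell f-T_{\ell\gamma_n}f\|_\infty=0,\qquad f\in C[-1,1].
\]
\end{theorem}

\begin{proof}
Let \(\ell_n\gamma_n\to t\). If \(0<t<\infty\), then \(M_n^{\ell_n-1}F_nf\to T_tf\) in \(L^2\) by Proposition~\ref{prop:mosco}. By Lemma~\ref{lem:smoothing}(iii), the limit is continuous and the convergence is uniform. Hence \(L_n^{\ell_n}f\to T_tf\) uniformly. The cases \(t=0\) and \(t=\infty\) are covered by Theorem~\ref{thm:regimes}.

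Let \(t_j\to t\) in \([0,\infty]\). We can choose increasing indices \(n_j\) and exponents \(\ell_j\) such that \(\ell_j\gamma_{n_j}\to t\) and \(\|L_{n_j}^{\ell_j}f-T_{t_j}f\|_\infty\leq1/j\). Thus \(T_{t_j}f\to T_tf\) uniformly, and \(t\mapsto T_tf\) is continuous on \([0,\infty]\). The last assertion follows from the compactness of \([0,\infty]\).
\end{proof}

To control the relative error for arbitrarily large \(\ell\), we need the first positive eigenvalue of \(H\) to be simple. Let \(v_{n,j}\) be \(\pi_n\)-orthonormal eigenvectors of \(M_n\) corresponding to \(\lambda_{n,j}\).

\begin{prop}\label{prop:spectrum}
The operator \(H\) has an orthonormal basis of continuous eigenfunctions \(v_j\), with eigenvalues
\[
0=\kappa_0<\kappa_1<\kappa_2\leq\kappa_3\leq\cdots\to\infty.
\]
For every \(j\), we have \((1-\lambda_{n,j})/\gamma_n\to\kappa_j\). With a suitable choice of signs, \(v_{n,1}\to v_1\) uniformly.
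\end{prop}

\begin{proof}
Put \(k_n=\lceil1/\gamma_n\rceil\) and fix \(\Lambda>0\). For large \(n\), the inequality \((1-\lambda_{n,j})/\gamma_n\leq\Lambda\) implies \(\lambda_{n,j}^{k_n}\geq e^{-\Lambda}/2\). Lemma~\ref{lem:smoothing}(ii), with \(\varepsilon=e^{-\Lambda}/4\), then bounds \(\|v_{n,j}\|_\infty\) by a constant depending only on \(\Lambda\) and \(\varphi\).

Every subsequence therefore has a further subsequence along which \((1-\lambda_{n,j})/\gamma_n\to\kappa_j\in[0,\infty]\) for all \(j\), and \(v_{n,j}\to v_j\) uniformly whenever \(\kappa_j<\infty\). The functions \(v_j\) are continuous and orthonormal, and \(Hv_j=\kappa_jv_j\) by Proposition~\ref{prop:mosco}(ii). By \eqref{eq:modulus} and \eqref{eq:activity}, those with \(\kappa_j<\Lambda\) have a common bound and a common modulus of continuity, so there are finitely many of them. For compactly supported continuous \(g\), we may thus pass to the limit in the expansion of \(g(H_n)f_n\), obtaining
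\[
g(H)f=\sum_{\kappa_j<\infty}g(\kappa_j)\langle f,v_j\rangle v_j.
\]
Hence the \(v_j\) form a basis. The \(\kappa_j\) are then the eigenvalues of \(H\), so they are finite and independent of the subsequence. Proposition~\ref{prop:gap} gives \(\kappa_1\geq\frac1{24}\).

It remains to show that the eigenspace \(E\) of \(\kappa_1\) has dimension one; the convergence of \(v_{n,1}\) then follows. For \(\alpha=2\), we have \(\kappa_j=\pi^2j^2/8\). Let \(\alpha<2\). The orthogonal projection onto \(E\) is
\[
\Pi f=\lim_{k\to\infty}(1+\kappa_1)^k(I+H)^{-k}(f-Pf),
\]
and it preserves nondecreasing functions by Proposition~\ref{prop:mosco}(iii). Let \(\mathcal K\) be the closed convex cone of nondecreasing functions in \(E\). It contains the functions \(\Pi\mathbf 1_{(s,1)}\), which span \(E\). It contains no line, because the elements of \(E\) have mean zero.

Suppose that \(\dim E\geq2\). Then \(\mathcal K\) has a boundary point \(v\neq0\). A supporting hyperplane at \(v\) gives \(z\in E\setminus\{0\}\) with \(\langle z,\cdot\rangle\geq0\) on \(\mathcal K\) and \(\langle z,v\rangle=0\). The function
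\[
Z(s):=\langle z,\mathbf 1_{(s,1)}\rangle=\langle z,\Pi\mathbf 1_{(s,1)}\rangle
\]
is continuous, nonnegative and not identically zero, and \(\int Z\,dv=\langle z,v\rangle=0\). Thus \(v\) equals a constant \(c\) on some open interval \(U\). Testing \(Hv=\kappa_1v\) against smooth functions compactly supported in \(U\), we find
\[
\kappa_1c=c_\alpha\int_{[-1,1]\setminus U}\frac{c-v(y)}{|x-y|^{1+\alpha}}\,dy,\qquad x\in U.
\]
Here \(c-v\geq0\) to the left of \(U\), \(c-v\leq0\) to the right of \(U\), and \(v\) is not constant. The right-hand side is therefore strictly decreasing in \(x\), a contradiction.
\end{proof}

Let \(\Theta_\alpha(t)\) be the norm of \(T_t-P\) on \(L^\infty(-1,1)\). It depends on the kernel only through \(\alpha\), and
\[
e^{-\kappa_1t}\leq\Theta_\alpha(t)\leq2=\Theta_\alpha(0).
\]

\begin{theorem}\label{thm:profile}
Assume \eqref{eq:RV}. Then \(1-\lambda_n\sim\kappa_1\gamma_n\), and
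\[
\lim_{n\to\infty}\sup_{\ell\geq1}
\left|\frac{\|L_n^\ell-P_n\|}{\Theta_\alpha\bigl(\kappa_1^{-1}\ell\log(1/\lambda_n)\bigr)}-1\right|=0.
\]
The function \(\Theta_\alpha\) is continuous on \([0,\infty)\), and \(e^{\kappa_1t}\Theta_\alpha(t)\to K_\alpha:=\|v_1\|_\infty\|v_1\|_1\) as \(t\to\infty\).
\end{theorem}

\begin{proof}
The first assertion is part of Proposition~\ref{prop:spectrum}. Write \(\Delta_n(\ell)=\|M_n^\ell-B_n\|\). We claim that
\begin{equation}\label{eq:finite}
\ell_n\gamma_n\to t\in[0,\infty)\quad\Longrightarrow\quad\Delta_n(\ell_n)\to\Theta_\alpha(t).
\end{equation}
For \(t=0\), this follows from \eqref{eq:smalltime}, since \(\Delta_n\leq2\) and \(I-P\) has norm \(2\) on \(C[-1,1]\).

Let \(t>0\). Suppose that \(\|f_n\|_\infty\leq1\) and \(f_n\to f\) weakly in \(L^2\). For \(g\in C[-1,1]\), reversibility gives
\[
\langle\rho_nM_n^{\ell_n}f_n,F_ng\rangle=\langle\rho_nf_n,M_n^{\ell_n}F_ng\rangle\to\langle f,T_tg\rangle=\langle T_tf,g\rangle.
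\]
By Lemma~\ref{lem:smoothing}(iii), \((M_n^{\ell_n}-B_n)f_n\to(T_t-P)f\) uniformly. Taking the cell averages of an arbitrary \(f\) with \(\|f\|_\infty\leq1\) gives \(\liminf\Delta_n(\ell_n)\geq\Theta_\alpha(t)\). Taking vectors at which the norms \(\Delta_n(\ell_n)\) are attained, and passing to weakly convergent subsequences, gives \(\limsup\Delta_n(\ell_n)\leq\Theta_\alpha(t)\). This proves \eqref{eq:finite}. The diagonal argument in the proof of Theorem~\ref{thm:semigroup} now shows that \(\Theta_\alpha\) is continuous.

Next, let \(\Pi_nf=\langle f,v_{n,1}\rangle_\pi v_{n,1}\). Then
\[
\|\Pi_n\|=\|v_{n,1}\|_\infty\,\pi_n|v_{n,1}|\to K_\alpha.
\]
Fix \(q\) with \(e^{-\kappa_2}<q<e^{-\kappa_1}\), and put \(k_n=\lceil1/\gamma_n\rceil\). For \(\|f\|_\infty\leq1\), set \(g=f-B_nf-\Pi_nf\). By Propositions~\ref{prop:gap} and~\ref{prop:spectrum}, for large \(n\) we have \(\|M_n^{sk_n}g\|_\pi\leq q^s\) for all integers \(s\geq0\). By Lemma~\ref{lem:smoothing}(ii), the numbers \(a_s=\|M_n^{sk_n}g\|_\infty\) satisfy
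\[
a_0\leq C,\qquad a_{s+1}\leq\frac q2a_s+Cq^s.
\]
Hence \(a_s\leq C'q^s\), with \(C'\) independent of \(n\) and \(f\). Therefore
\[
\|M_n^\ell-B_n-\lambda_n^\ell\Pi_n\|\leq C'q^{\lfloor\ell/k_n\rfloor}.
\]
Since \(\lambda_n^{k_n}\to e^{-\kappa_1}>q\), there are \(c,C''>0\) such that
\begin{equation}\label{eq:infinite}
\bigl|\lambda_n^{-\ell}\Delta_n(\ell)-\|\Pi_n\|\bigr|\leq C''e^{-c\ell\gamma_n}
\end{equation}
for all large \(n\) and all \(\ell\geq0\). Letting \(n\to\infty\) with \(\ell\gamma_n\to t\), we obtain
\begin{equation}\label{eq:tail}
|e^{\kappa_1t}\Theta_\alpha(t)-K_\alpha|\leq C''e^{-ct}.
\end{equation}

Finally, take any sequence \((\ell_n)\) and pass to a subsequence along which \(\ell_n\gamma_n\to t\in[0,\infty]\). Then \(t_n:=\kappa_1^{-1}\ell_n\log(1/\lambda_n)\to t\) and \(e^{-\kappa_1t_n}=\lambda_n^{\ell_n}\). Both \(\Delta_n(\ell_n)\) and \(\Delta_n(\ell_n-1)\) are asymptotic to \(\Theta_\alpha(t_n)\). For \(t<\infty\) this follows from \eqref{eq:finite}, and for \(t=\infty\) from \eqref{eq:infinite}, \eqref{eq:tail} and \(\lambda_n\to1\). An application of \eqref{eq:sandwich} completes the proof.
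\end{proof}

\begin{cor}\label{cor:theta}
Suppose that \eqref{eq:RV} holds with \(\alpha=2\). Then, as \(n\to\infty\),
\[
\|L_n^\ell-P_n\|=(2+o(1))\int_0^1\Bigl|\sum_{j\geq1}\lambda_n^{\ell j^2}\cos(\pi js)\Bigr|\,ds,
\]
uniformly in \(\ell\geq1\). In particular, \(\|L_n^{\ell_n}-P_n\|\sim\frac4\pi\lambda_n^{\ell_n}\) whenever \(\ell_n\gamma_n\to\infty\).
\end{cor}

\begin{proof}
In the variable \(s=(x+1)/2\), we have \(v_j=\sqrt2\cos(\pi js)\) and \(\kappa_j=j^2\kappa_1\) for \(j\geq1\). The integral kernel of \(T_t-P\) is \(g(s-s')+g(s+s')\), where \(g(s)=\sum_{j\geq1}e^{-\kappa_1tj^2}\cos(\pi js)\). Since \(g\) is even and \(2\)-periodic,
\[
\int_0^1|g(s-s')+g(s+s')|\,ds'\leq2\int_0^1|g(s')|\,ds',
\]
with equality at \(s=0\). Thus \(\Theta_2(t)=2\int_0^1|g|\), and \(K_2=4/\pi\).
\end{proof}

\begin{exam}
The arctangent kernel of Example~\ref{ex:sigmoid} satisfies \eqref{eq:RV} with \(\alpha=1\). If \(\ell_n/n\to t\), then \(L_n^{\ell_n}\to T_{4t/\pi}\). Thus the limit of \(L_n^{\ell_n}f\) is the solution, in the sense of forms, of the nonlocal problem
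\[
\partial_tu(t,x)=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{u(t,y)-u(t,x)}{(x-y)^2}\,dy,\qquad u(0,\cdot)=f.
\]
\end{exam}

\section{The second eigenvalue}\label{sec:eigenvalue}

For rapidly decreasing kernels, the number \(\lambda_n\) in Corollary~\ref{cor:theta} can be located much more precisely. Set
\[
\beta:=\sum_{j\in\mathbb Z}|j|\varphi(j),\qquad Q:=\sum_{j\in\mathbb Z}j^2\varphi(j).
\]
If \(\varphi\) is supported in \([-2n,2n]\), the proof of Lemma~\ref{lem:basic} shows that \(2n+1-\beta=d_n\).

\begin{theorem}\label{thm:eigenvalue}
If \(\sum_j|j|^5\varphi(j)<\infty\), then
\[
\lambda_n=\sum_{j\in\mathbb Z}\varphi(j)\cos\frac{\pi j}{2n+1-\beta}+O(n^{-5}).
\]
\end{theorem}

\begin{proof}
Put \(\theta=\pi/(N-\beta)\), \(c=(N-\beta)/2\) and \(\psi=\sum_j\varphi(j)\cos(j\theta)\). For \(i\in\mathbb Z\), let
\[
v_i=\sin(\theta i)=\cos(\theta(i-c)).
\]
On \(\mathbb R^{I_n}\), write \([u,w]=\sum_id_{n,i}u_iw_i\), and set
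\[
\mathcal D(u)=[(I-M_n)u,u],\qquad\mathcal R(u)=[(M_n-\psi I)v,u].
\]
Since \(\sum_{j\in\mathbb Z}\varphi(i-j)v_j=\psi v_i\) and \(v\) is odd,
\[
\mathcal R(u)=\sum_{i\in I_n}y_i(u_i-u_{-i}),\qquad
y_i:=\sum_{j>n}\varphi(j-i)(\psi v_i-v_j).
\]

Let \(i\leq n<j\) and \(r=j-i\). Then \(|i-c|\) and \(|j-c|\) are \(O(r)\). Taylor's formula gives \(\psi v_i-v_j=O(\theta^2r^2)\), and also
\[
\psi v_i-v_j=\frac{\theta^2}2\bigl(r(i+j-2c)-Q\bigr)+O(\theta^4r^4).
\]
For \(r\leq N\), there are \(r\) such pairs with \(i\in I_n\), and the mean of \(i+j-2c\) over them is \(\beta\). The terms of order \(\theta^2\) cancel in the sum over all pairs, because
\[
\sum_{r\geq1}r\varphi(r)(r\beta-Q)=\frac{Q\beta}2-\frac{\beta Q}2=0.
\]
The values \(r>N\) cause an error \(O(\theta^2\sum_{r>N}r^3\varphi(r))=O(n^{-4})\). We conclude that
\begin{equation}\label{eq:residual}
\sum_{i\in I_n}y_i=O(n^{-4}),\qquad\sum_{i\in I_n}(n-i)^2|y_i|=O(n^{-2}).
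\end{equation}

Write \(\sum_iy_iu_i=u_n\sum_iy_i+\sum_iy_i(u_i-u_n)\). Since \(|v_i-v_n|\leq C\theta^2(n-i)^2\), it follows from \eqref{eq:residual} that \(\mathcal R(v)=O(n^{-4})\). Moreover, \(\mathcal D(u)\geq\varphi(1)(u_{i+1}-u_i)^2\) for each \(i<n\). If \(\pi_nu=0\), this gives
\[
|u_i-u_n|\leq C(n-i)\mathcal D(u)^{1/2},\qquad|u_n|\leq\osc u\leq Cn\mathcal D(u)^{1/2}.
\]
The same bounds hold for the reflected vector \((u_{-i})\). Hence
\begin{equation}\label{eq:dual}
|\mathcal R(u)|\leq Cn^{-2}\mathcal D(u)^{1/2}\qquad\text{if }\pi_nu=0.
\end{equation}

As \(\pi_nv=0\), we can write \(v=v'+v''\), where \(v'\) is a multiple of \(v_{n,1}\) and \(v''\) lies in the span of \(v_{n,j}\), \(j\geq2\). We have \(1-\psi\sim\pi^2Q/(8n^2)\), while \(1-\lambda_{n,2}\sim\pi^2Q/(2n^2)\) by Proposition~\ref{prop:spectrum}. Thus, for large \(n\), \(\psi-\lambda_{n,j}\geq\frac12(1-\lambda_{n,j})\) for all \(j\geq2\). Consequently,
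\[
\tfrac12\mathcal D(v'')\leq[(\psi I-M_n)v'',v'']=-\mathcal R(v'').
\]
By \eqref{eq:dual}, both \(\mathcal D(v'')\) and \(\mathcal R(v'')\) are \(O(n^{-4})\). Hence \([v'',v'']=O(n^{-2})\), and \([v',v']\) is of order \(n\). The identity
\[
(\lambda_n-\psi)[v',v']=\mathcal R(v)-\mathcal R(v'')=O(n^{-4})
\]
now proves the theorem.
\end{proof}

\section{Mixing of the associated Markov chain}

The largest total variation distance between the law of \(X_\ell\) and \(\pi_n\), over all initial states, equals \(\frac12\|M_n^\ell-B_n\|\). For \(0<\varepsilon<\frac12\), let \(t_n(\varepsilon)\) be the first \(\ell\) for which it is at most \(\varepsilon\).

\begin{cor}
For every admissible kernel and every \(n\in\mathbb N\),
\[
\left(\frac1{3\gamma_n}-1\right)\log\frac1{2\varepsilon}
\leq t_n(\varepsilon)\leq
\left\lceil\frac{96}{\gamma_n}\log\frac{11}{2\varepsilon}\right\rceil.
\]
If \eqref{eq:RV} holds, then the distance after \(\lfloor t/\gamma_n\rfloor\) steps tends to \(\frac12\Theta_\alpha(t)\) for every \(t\geq0\).
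\end{cor}

\begin{proof}
The bounds follow from Theorem~\ref{thm:rate} and the inequality \(-\log(1-x)\leq x/(1-x)\), \(0<x<1\). The lower bound is trivial if \(3\gamma_n\geq1\). The last assertion is \eqref{eq:finite}.
\end{proof}

\begin{remark}
Both \(\pi_{n,i}\) and \(1/N\) are at least \(d_{n,i}/(NS_n)\). By Lemma~\ref{lem:basic}(ii), the total variation distance between \(\pi_n\) and the uniform distribution on \(I_n\) is therefore at most \(n\sqrt{\gamma_n}/(2n+1)\), for every admissible kernel. For the kernels of \cite{AR} and \(n\geq b_k\), this bound equals \(\sqrt{Q_k}/(2n+1)\). It sharpens the bound \(2\rho/(2n+1)\) of \cite[Remark~9.1]{AR}, where \(\rho=\lceil b_k\rceil-1\geq\sqrt{Q_k}\).
\end{remark}

\end{document}
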